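\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath, amssymb, mathtools, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Icox}{I_{\mathrm{Cox}}}
\newcommand{\Inp}{I_{\mathrm{np}}}
\newcommand{\Iref}{I_{\mathrm{ref}}}
\newcommand{\Enp}{\mathcal{E}_{\mathrm{np}}}
\newcommand{\Eref}{\mathcal{E}_{\mathrm{ref}}}
\newcommand{\Pnp}{\Pi_{\mathrm{np}}}
\newcommand{\Pref}{\Pi_{\mathrm{ref}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Attaining the efficiency bound in finely stratified survival comparisons under random censoring, with and without a parametric reference curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

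\begin{document}
\maketitle

\begin{abstract}
Matching historical controls to the patients of a single-arm trial produces many small strata. Such data are usually analysed with the stratified log-rank test and Cox's stratified partial likelihood. We ask whether this analysis can be improved, and whether a parametric reference curve helps. We consider independent and identically distributed strata of fixed size $m$ with proportional hazards, bounded covariates and bounded stratum effects. Censoring times may depend on the covariates and on the unobserved stratum effect, but given these they are independent of the event times. For identifiable models with censoring densities bounded above and below, we determine all square-integrable unbiased estimating functions and the semiparametric efficiency bound, and we construct an estimator that attains it. We do so both for unrestricted stratum-specific baseline hazards and for multiples of a smooth parametric reference hazard. In the unrestricted model, Cox's estimator is efficient for pairs but strictly inefficient for every $m\geq3$. A correctly specified reference curve gives a further strict gain for every $m\geq2$, even under equal censoring. Both gains disappear if the model also admits censoring that reacts to events within the stratum.
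\end{abstract}

\section{Introduction}\label{sec:intro}

When a concurrent control arm is not feasible, the survival of trial patients is judged against historical data, often through a parametric reference curve. Danzer and Schmidt \cite{DS} showed how to account for the sampling error of such a curve in the one-sample log-rank test. They also asked whether the parametric assumption yields more power than the two-sample log-rank test. Their simulations, with two homogeneous and equally censored cohorts, showed no systematic gain. Nor did it matter whether an exponential or a Weibull curve was fitted.

To make historical patients comparable with trial patients, one commonly matches them or stratifies by centre and prognostic profile. Each stratum then holds only a few patients and has its own unknown hazard. Follow-up differs between the groups and may also be related to the prognosis of the stratum. The stratified log-rank test and Cox's stratified partial likelihood are valid in these circumstances \cite{HP,Ch,RT}. However, the classical efficiency of the partial likelihood \cite{BHHW} concerns large risk sets and does not cover small strata.

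Small strata have been studied under additional assumptions. Parametric and rank analyses of matched pairs were compared in \cite{HP,Wi}, a modified log-rank test for highly stratified randomised trials was proposed in \cite{ST}, and efficiency bounds for uncensored mixed proportional hazards models were studied in \cite{Ha}. Particular estimating functions that eliminate a multiplicative stratum effect are also known. These include the Mantel--Haenszel function for rate ratios \cite{GR} and the moment conditions for censored duration data in \cite{Wo} and, in discrete time, \cite{ABS}. The general strategy of seeking functions whose mean vanishes for every value of the stratum effect is developed in \cite{Bo}. To our knowledge, the set of all such functions, and hence the efficiency bound, has not been determined under unknown stratum-dependent censoring.

We determine both, for i.i.d.\ strata of fixed size $m$ under random censoring with densities bounded above and below. All unbiased estimating functions are generated by exchanging the roles of two patients. An exchange may be weighted by the entire records of the other patients, including what happens to them later. Cox's score uses only their current at-risk status. As a result, Cox's estimator is efficient in the ordinary stratified model if and only if $m=2$. A correct reference curve allows the two patients to be compared at different times, which gives a further strict gain.

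Section \ref{sec:notation} sets out the two models, and Section \ref{sec:estfun} gives the assumptions and the estimating functions. Section \ref{sec:testing} constructs efficient procedures and compares them with the standard ones. Two examples follow in Section \ref{sec:examples} and a discussion in Section \ref{sec:discussion}. Formal statements and complete proofs are in the Supplementary Material after the references.

\section{Notation}\label{sec:notation}

We observe $n$ i.i.d.\ strata of $m\geq2$ patients, with $m$ fixed and $n\to\infty$. In a generic stratum, patient $i$ has covariates $z_i\in\mathbb{R}^p$, an event time $T_i$ and a censoring time $C_i\in(0,\tau]$, where $\tau<\infty$. In our application, the first component of $z_i$ is $0$ in the historical group A and $1$ in the trial group B. We observe $\bz=(z_1,\dots,z_m)$ and $O=(O_1,\dots,O_m)$, where
\[
O_i=(X_i,\delta_i),\qquad X_i=T_i\wedge C_i,\qquad \delta_i=\one(T_i\leq C_i).
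\]
Let $N_i(t)=\delta_i\one(X_i\leq t)$ and $Y_i(t)=\one(X_i\geq t)$. A dot in place of $i$ denotes the sum over the stratum, and $O_{-ij}$ denotes the records of the patients other than $i$ and $j$.

Each stratum has an unobserved positive effect $\nu$. The joint law $Q$ of $V=(\nu,C,\bz)$, with $C=(C_1,\dots,C_m)$, is unknown, and no independence between its components is assumed. Given $V$, the event times are independent with hazards $\nu(t)w_i(\gamma,t)$ on $[0,\tau]$. With $r_i(\beta)=\exp(\beta^Tz_i)$, we consider two models.
\begin{itemize}
\item In the \emph{nonparametric model}, $\nu$ is any positive continuous function, $\gamma=\beta$ and $w_i=r_i(\beta)$. This is the stratified Cox model.
\item In the \emph{reference model}, $\nu$ is constant in time, $\gamma=(\beta,\theta)$ and $w_i=r_i(\beta)\lambda(\theta,t)$ for a family of positive reference hazards $\lambda(\theta,\cdot)$. Any multiplicative parameter of the family is absorbed into $\nu$. For a known shape, $\theta$ is absent.
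\end{itemize}
The hypothesis of no treatment effect is $H_0\colon\beta_1=0$.

Write $\gamma_0$ for the true parameter, $r_i=r_i(\beta_0)$, and $P$ for the law of $(O,\bz)$. When analysing the reference model, we measure time by the true cumulative reference hazard, so that $\lambda(\theta_0,\cdot)=1$. The true law then also belongs to the nonparametric model. The procedures do not require knowledge of this time scale.

The processes $M_i(t)=N_i(t)-\int_0^t\nu r_iY_i\,ds$ are martingales for the filtration generated by $V$ and the event history. Let $\bar z(t)=\sum_i r_iY_i(t)z_i/\sum_i r_iY_i(t)$, with $0/0=0$. Cox's score and its information are
\[
U=\sum_i\int_0^\tau(z_i-\bar z)\,dN_i,\qquad \Icox=\E[UU^T].
\]
Cox's stratified estimator has influence function $\Icox^{-1}U$. For a single binary covariate, its score test is the stratified log-rank test.

\section{Estimating functions}\label{sec:estfun}

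We use the following assumptions. Conditions on $\lambda$ apply only to the reference model.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The covariates and $\log\nu$ are bounded by a constant. The parameter set is compact and convex, with $\gamma_0$ in its interior. The map $\theta\mapsto\lambda(\theta,\cdot)$ is twice continuously differentiable in $L^1[0,\tau]$, and $\theta\mapsto\lambda(\theta,\cdot)^{1/2}$ is differentiable at $\theta_0$ in $L^2[0,\tau]$. We write $b=\nabla_\theta\lambda(\theta_0,\cdot)/\lambda(\theta_0,\cdot)$.
\item\label{A2} We have $\PP(C_1=\dots=C_m=\tau\mid\bz)>0$ almost surely. For each $v\neq0$, the numbers $v^Tz_1,\dots,v^Tz_m$ are not almost surely all equal. Neither $\lambda(\theta,\cdot)/\lambda(\theta_0,\cdot)$ for $\theta\neq\theta_0$ nor $h^Tb$ for $h\neq0$ is constant almost everywhere.
\item\label{A3} Let $\kappa$ be Lebesgue measure on $(0,\tau)$ plus a unit mass at $\tau$, on the time scale fixed above. Given $(\nu,\bz)$, the vector $C$ has a $\kappa^{\otimes m}$-density that lies between two positive constants.
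\end{enumerate}
The conditions on $\lambda$ hold, for example, for exponential, Weibull and log-logistic curves. Assumption \ref{A3} says that every pattern of loss to follow-up is possible. The procedures below are valid without it, but we use it to prove their optimality.

For patients $i\neq j$ and a bounded measurable weight $g$, define the \emph{one-time exchange function}
\begin{equation}\label{eq:one}
e(\gamma)=\int_0^\tau g(t,O_{-ij},\bz)\,\big\{r_j(\beta)Y_j(t)\,dN_i(t)-r_i(\beta)Y_i(t)\,dN_j(t)\big\}.
\end{equation}
In the reference model there are also the \emph{two-time exchange functions}
\begin{equation}\label{eq:two}
e(\gamma)=\iint_{[0,\tau]^2} g(s,t,O_{-ij},\bz)\,\big\{dN_i(s)\,w_j(\gamma,t)Y_j(t)\,dt-w_i(\gamma,s)Y_i(s)\,ds\,dN_j(t)\big\}.
\end{equation}
For $g=1$, \eqref{eq:two} is the Mantel--Haenszel cross-product of observed and expected events. All these functions have mean zero at $\gamma_0$, although their weights need not be predictable.

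Let $\Enp$ be the closed linear span in $L^2(P)$ of the functions \eqref{eq:one} at $\gamma_0$, and $\Eref$ that of \eqref{eq:one} and \eqref{eq:two}. We write $\Pnp$ and $\Pref$ for the orthogonal projections onto these spaces, and omit the index in statements that hold for both models. Under \ref{A1} and \ref{A3}, the space $\mathcal{E}$ consists of \emph{all} square-integrable unbiased estimating functions (Theorem \ref{thm:complete}).

If $V$ were observed, the score $S$ for $\gamma$ would have components
\[
S_\beta=\sum_i z_iM_i(\tau),\qquad S_\theta=\int_0^\tau b\,dM_\bullet .
\]
Set $S^*=\Pi S$ and $\mathcal{I}=\E[S^*S^{*T}]$. Under \ref{A1}--\ref{A3}, the efficiency bound for $\gamma$ is $\mathcal{I}^{-1}$ (Theorem \ref{thm:bound}). The information for $\beta$ is $\Inp=\mathcal{I}$ in the nonparametric model and
$\Iref=\mathcal{I}_{\beta\beta}-\mathcal{I}_{\beta\theta}\mathcal{I}_{\theta\theta}^{-1}\mathcal{I}_{\theta\beta}$
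in the reference model.

\section{Testing procedures}\label{sec:testing}

We estimate $S^*$ by the familiar device of a regularised method of moments with a growing number of moments. Enumerate as $e_1,e_2,\dots$ the exchange functions of the model whose weight is either $1$ or the indicator of a box with rational corners. Let $\PP_n$ denote the average over strata, and let $\tilde\gamma$ minimise
\begin{equation}\label{eq:prelim}
\sum_{k\geq1}2^{-k}\big(\PP_ne_k(\gamma)\big)^2 .
\end{equation}
Choose $J\to\infty$ with $J=o(n^{1/6})$ and put $\be=(e_1,\dots,e_J)^T$. With $\nabla\be$ denoting the Jacobian, define
\begin{gather}
\hat G=-\PP_n\nabla\be(\tilde\gamma),\qquad
\hat\Sigma=\PP_n\be(\tilde\gamma)\be(\tilde\gamma)^T,\qquad
\hat W=(\hat\Sigma+J^{-1}\mathrm{Id})^{-1}\hat G,\nonumber\\
\hat{\mathcal{I}}=\hat W^T\hat G,\qquad
\hat\gamma=\tilde\gamma+\hat{\mathcal{I}}^{-1}\hat W^T\PP_n\be(\tilde\gamma).\label{eq:est}
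\end{gather}
No stratum effect or censoring distribution has to be estimated. Under \ref{A1} and \ref{A2}, $\sqrt n(\hat\gamma-\gamma_0)$ converges in distribution to $\mathcal{N}(0,\mathcal{I}^{-1})$ (Theorem \ref{thm:est}). A test of asymptotic level $\alpha$ therefore rejects $H_0$ in favour of the new treatment if
\begin{equation}\label{eq:test}
Z_{\mathrm{eff}}\coloneqq\frac{\sqrt n\,\hat\beta_1}{\sqrt{(\hat{\mathcal{I}}^{-1})_{11}}}\leq-\Phi^{-1}(1-\alpha).
\end{equation}

Write $I<I'$ if $I'-I$ is positive definite. Under \ref{A1}--\ref{A3}, Theorem \ref{thm:compare} gives
\begin{equation}\label{eq:order}
\Icox=\Inp<\Iref\quad\text{if }m=2,\qquad\qquad \Icox<\Inp<\Iref\quad\text{if }m\geq3 .
\end{equation}
The comparisons with $\Iref$ presuppose that the reference model is correct, whereas those between $\Icox$ and $\Inp$ do not. For a single binary covariate, ratios of these numbers at $\beta_0=0$ are Pitman efficiencies (Corollary \ref{cor:test}). Thus, with at least two controls per trial patient, the stratified log-rank test can be improved without any assumption on the shapes of the baseline hazards.

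Two further results describe the limits of these gains. Under $H_0$, with one covariate and exchangeable censoring times, $\Iref$ is the same for all correctly specified families, and its excess over $\Icox$ is governed by the reciprocal sizes of the risk sets (Corollary \ref{cor:equal}). This agrees with both findings of \cite{DS}. If the model is enlarged to admit censoring that reacts to earlier events in the stratum, then under \ref{A1}--\ref{A3} Cox's estimator is efficient for every $m$, even when the reference shape is known (Theorem \ref{thm:responsive}).

\section{Examples}\label{sec:examples}

In both examples $\beta_0=0$, patient $1$ is the only trial patient, and $\nu=1$ in every stratum. The analyst does not know that the strata are homogeneous. We report limits as $\tau\to\infty$, which are justified by dominated convergence.

First take pairs with independent exponential censoring at a common rate, and let $d$ be the probability of observing a patient's event. Then $\Icox=d/4$. The two-time function $e=\delta_1X_2-\delta_2X_1$ has $\E[eS_\beta]=d^2$ and $\E[e^2]=4d^3-2d^4$. By Corollary \ref{cor:equal}, for any correctly specified family,
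\[
\frac{\Iref}{\Icox}\geq\frac{2}{2-d}.
\]
If $80\%$ of the events are observed, the reference curve saves at least $40\%$ of the pairs.

Next take triples with complete follow-up and no reference curve. Let $e$ be the sum of \eqref{eq:one} over the pairs $(1,2)$ and $(1,3)$. With $x$ the exit time of the remaining patient, use the weight $\exp(t-x)-\tfrac12$ for $x>t$ and $-\tfrac14\exp(x-t)$ for $x\leq t$. Put $a=\exp(T_{(1)}-T_{(2)})$ and $c=\exp(T_{(2)}-T_{(3)})$. These are independent of each other and of the ranks, with densities $2a$ and $1$ on $(0,1)$. According to whether patient $1$ fails first, second or third, $e$ equals
\[
a+ac-1,\qquad \tfrac12-ac-\tfrac14a,\qquad \tfrac12-\tfrac34a .
\]
Each expression has mean zero, so $e$ is uncorrelated with $U$. Direct integration gives $\E[e^2]=13/144$, $\E[eS_\beta]=-1/18$ and $\Icox=7/18$. Hence $\Inp/\Icox\geq99/91$. A single additional exchange function already gives $8.8\%$ more information than the partial likelihood.

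\section{Discussion}\label{sec:discussion}

Under our assumptions, Cox's partial likelihood is the optimal analysis of small strata if follow-up may respond to events in the stratum. Under random censoring it is optimal only for pairs with unrestricted baseline hazards. The choice of method should therefore depend on how follow-up ends. For example, the new procedures are not justified if the controls are censored when their matched trial patient fails.

The gain from a reference curve comes from the shape that the strata have in common. Its lower bound in Theorem \ref{thm:compare} does not depend on the parametric family, so adding shape parameters cannot remove it.

Our results are asymptotic and require patient-level data from both groups. The efficient score is given as a projection, not in closed form. The moments and the tuning in \eqref{eq:est} were chosen to keep the proof simple, and we have not studied their behaviour in small samples. In applications, combining $U$ with a few exchange functions, as in Section \ref{sec:examples}, may be preferable. Where \ref{A3} fails, the procedures remain valid and are asymptotically no worse than Cox's, but we do not claim that they are optimal.

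\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Derivation of the efficiency bounds}

An exchange function written without an argument is evaluated at $\gamma_0$. We put $[m]=\{1,\dots,m\}$. Bounded pointwise convergence of weights implies bounded pointwise convergence of exchange functions. By the monotone class theorem, a finite signed measure that annihilates every $e_k(\gamma)$ therefore annihilates every exchange function $e(\gamma)$. In particular, the $e_k$ span a dense subspace of $\mathcal{E}$.

\begin{lemma}\label{lem:moments}
Assume \ref{A1}. Every exchange function of the model satisfies $\E[e\mid V]=0$ and $\E[eS]=-\E[\nabla e]$. For \eqref{eq:one} and \eqref{eq:two}, respectively,
\begin{align}
\E[eS]&=\E\int g\,\nu r_ir_jY_i(t)Y_j(t)\begin{pmatrix}z_i-z_j\\0\end{pmatrix}dt,\label{eq:cov1}\\
\E[eS]&=\E\iint g\,\nu r_ir_jY_i(s)Y_j(t)\begin{pmatrix}z_i-z_j\\b(s)-b(t)\end{pmatrix}ds\,dt.\label{eq:cov2}
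\end{align}
If \ref{A2} also holds, then $\gamma_0$ is the only common zero of the functions $\E[e_k(\gamma)]$, their gradients at $\gamma_0$ span the parameter space, and $\mathcal{I}$ is nonsingular.
\end{lemma}

\begin{proof}
Given $V$ and $O_{-ij}$, the records $O_i$ and $O_j$ are independent, and $N_i$ has mean measure $\nu(s)r_i\E[Y_i(s)\mid V]\,ds$. Thus $\E[e(\gamma)\mid V]$ is the conditional mean of
\begin{equation}\label{eq:mean}
\int g\nu Y_iY_j\{r_ir_j(\beta)-r_i(\beta)r_j\}\,dt
\quad\text{or}\quad
\iint g\nu Y_i(s)Y_j(t)\{r_iw_j(\gamma,t)-w_i(\gamma,s)r_j\}\,ds\,dt .
\end{equation}
Both vanish at $\gamma_0$.

Given $V$, the likelihood is $\prod_i\{\nu(X_i)w_i(\gamma,X_i)\}^{\delta_i}\exp(-\int_0^{X_i}\nu w_i)$. By \ref{A1}, it is differentiable in quadratic mean at $\gamma_0$, uniformly in $V$, with score $S$. Moreover, $e(\gamma)$ and its first two derivatives are bounded by a constant times $\sup|g|$. Differentiating $\E_\gamma[e(\gamma)]=0$ gives $\E[eS]=-\E[\nabla e]$, and \eqref{eq:mean} then yields \eqref{eq:cov1} and \eqref{eq:cov2}.

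Under \ref{A2}, $\E[Y_i(s)Y_j(t)\mid\bz]>0$ for all $s,t$. If all the means $\E[e(\gamma)]$ vanish, weights depending only on $\bz$ give $(\beta-\beta_0)^T(z_i-z_j)=0$ almost surely, so $\beta=\beta_0$. Weights depending only on $(s,t)$ then show that $\lambda(\theta,\cdot)$ is constant, so $\theta=\theta_0$. The same weights in \eqref{eq:cov1} and \eqref{eq:cov2} show that $h^TS\perp\mathcal{E}$ implies $h=0$. This proves the last two assertions.
\end{proof}

Let $H$ be the Sobolev space $H^1[0,\tau]$. Point evaluations on $H$ are uniformly bounded. Hence elements of the Hilbert tensor product $H^{\otimes m}$ are continuous functions of $t=(t_1,\dots,t_m)$, and fixing some of their arguments is a uniformly bounded operation. The next lemma uses tensor product interpolation in the manner of \cite{Go}.

\begin{lemma}\label{lem:extend}
Let $1\leq d\leq m$ and $\varepsilon>0$, and let the coordinates of $u\in[0,\tau]^d$ be at least $\varepsilon$ apart. For each injection $\iota\colon[d]\to[m]$, let $F_\iota\in H^{\otimes m}$ be free of the variables $t_{\iota(1)},\dots,t_{\iota(d)}$. Suppose that
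\begin{equation}\label{eq:compatible}
F_\iota\big|_{t_{\iota'(a)}=u_a}=F_{\iota'}\big|_{t_{\iota(a)}=u_a}
\end{equation}
whenever $\iota$ and $\iota'$ differ only at $a$. Then there is $K\in H^{\otimes m}$ such that, for every $\iota$, setting $t_{\iota(a)}=u_a$ for all $a$ turns $K$ into $F_\iota$. It is obtained from $(F_\iota)$ by a linear map that is continuous in $u$ and whose norm is bounded in terms of $\varepsilon$, $m$ and $\tau$.
\end{lemma}

\begin{proof}
Let $\ell_a(s)=(1-|s-u_a|/\varepsilon)^+$. Define operators on $H$ by $L_af=f(u_a)\ell_a$ for $a\in[d]$ and $L_0=\mathrm{Id}-\sum_{a\geq1}L_a$. For $a\in[d]$ and $0\leq a'\leq d$,
\begin{equation}\label{eq:cardinal}
(L_{a'}f)(u_a)=\one(a'=a)f(u_a).
\end{equation}
For a map $\sigma\colon[m]\to\{0,\dots,d\}$, put $L_\sigma=\bigotimes_iL_{\sigma(i)}$. Call $\iota$ a section of $\sigma$ if $\sigma(\iota(a))=a$ for all $a\in[d]$. If $\sigma$ has a section $\iota$, set $K_\sigma=L_\sigma F_\iota$. Otherwise set $K_\sigma=0$.

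This does not depend on the section. Any two sections are connected by changing one value at a time. If they differ only at $a$, then $L_\sigma$ evaluates both $t_{\iota(a)}$ and $t_{\iota'(a)}$ at $u_a$, and \eqref{eq:compatible} applies.

Let $K=\sum_\sigma K_\sigma$. Fix $\iota$ and set $t_{\iota(a)}=u_a$ for all $a$. By \eqref{eq:cardinal}, only those $\sigma$ that have $\iota$ as a section contribute, and for these $K_\sigma=L_\sigma F_\iota$. Their values outside the image of $\iota$ are unrestricted. Since $\sum_{a=0}^dL_a=\mathrm{Id}$, the sum is $F_\iota$. The last assertion follows by fixing one section for each $\sigma$, because $u_a\mapsto\ell_a$ is continuous into $H$.
\end{proof}

Let $\mu$ be the measure on the sample space of one patient that equals Lebesgue measure on $\{\delta=1\}$ and $\kappa$ on $\{\delta=0\}$. For fixed $\bz$, consider the densities of $O$ at $\gamma_0$ when $\nu$ is a nonrandom effect allowed by the model and the $C_i$ are independent with bounded $\kappa$-densities. Let $\mathcal{M}_{\bz}$ be their closed linear span in $L^2(\mu^{\otimes m})$.

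\begin{lemma}\label{lem:span}
In either model, if $f\in L^2(\mu^{\otimes m})$ satisfies $\int ef\,d\mu^{\otimes m}=0$ for all exchange functions $e$ at this $\bz$, then $f\in\mathcal{M}_{\bz}$.
\end{lemma}

\begin{proof}
\underline{\textit{Change of coordinates:}}
For patient $i$, map $f\in L^2(\mu)$ to the pair
\[
y(s)=\int_{\{x\geq s\}}f\,d\mu,\qquad k(s)=f(s,1)/r_i .
\]
This is an isomorphism of $L^2(\mu)$ onto $H\oplus L^2[0,\tau]$. Its inverse is given by $f(s,1)=r_ik(s)$, $f(s,0)=-y'(s)-r_ik(s)$ for $s<\tau$, and $f(\tau,0)=y(\tau)$. The tensor product of these maps identifies $f\in L^2(\mu^{\otimes m})$ with a family $F=(F_D)_{D\subset[m]}$, where
\[
F_D\in\mathcal{H}_D\coloneqq L^2\Big([0,\tau]^D;\ \bigotimes_{j\notin D}H\Big).
\]
For a probability density $f$, the value $F_D(t)\prod_{i\in D}r_i$ is the density that each $i\in D$ fails at $t_i$ and each $j\notin D$ is at risk at $t_j$. We use these coordinates from now on.

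The model density of patient $i$ corresponds to $(y,\nu y)$ with $y(s)=\PP(C_i\geq s)\exp(-r_i\int_0^s\nu)$. For fixed $\nu$, these functions $y$ span the Lipschitz functions, which are dense in $H$. Consequently,
\begin{equation}\label{eq:generators}
\Big(y(t)\prod_{i\in D}\nu(t_i)\Big)_D\in\mathcal{M}_{\bz}\qquad\text{for all }y\in H^{\otimes m}\text{ and all allowed }\nu .
\end{equation}

Now let $f$ be as in the statement, and fix $i\neq j$ and $E\subset[m]\setminus\{i,j\}$. Choose product weights $g$ with an arbitrary bounded factor in the integration variables, a factor $\delta_lg_l(X_l)$ for $l\in E$, and a factor $Y_l(t_l)$ for each remaining $l\neq i,j$. The one-time functions give
\begin{equation}\label{eq:diag}
F_{E\cup\{i\}}=F_{E\cup\{j\}}\qquad\text{on }\{t_i=t_j=s\}
\end{equation}
for almost every $(s,t_E)$ and, by continuity, all values of the remaining variables. The two-time functions give the same equality almost everywhere on $[0,\tau]^m$. It suffices to show, for each $d$, that $F^{(d)}=(\one(|D|=d)F_D)_D$ belongs to $\mathcal{M}_{\bz}$.

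\underline{\textit{Reference model:}}
The expression in \eqref{eq:generators} is a polynomial in the constant $\nu>0$. Its coefficients $(\one(|D|=d)y)_D$ therefore belong to $\mathcal{M}_{\bz}$. By the two-time equalities, all $F_D$ with $|D|=d$ agree almost everywhere with a single function. The functions $\cos(\pi ks/\tau)$, $k\geq0$, form an orthogonal basis of both $L^2[0,\tau]$ and $H$. Hence the cubical partial sums of the cosine expansion of this function lie in $H^{\otimes m}$ and converge to it simultaneously in all $\mathcal{H}_D$ with $|D|=d$. Thus $F^{(d)}\in\mathcal{M}_{\bz}$.

\underline{\textit{Nonparametric model:}}
The case $d=0$ follows by using constant $\nu$ as above. For $d\geq1$ and $K\in L^2([0,\tau]^d;H^{\otimes m})$, define
\[
(\Gamma K)_D(t)=\sum_{\iota\colon[d]\to D\text{ bijective}}K(t_{\iota(1)},\dots,t_{\iota(d)})(t),
\]
which is zero unless $|D|=d$. Since fixing arguments is uniformly bounded, $\Gamma$ is a bounded linear map into $\bigoplus_D\mathcal{H}_D$.

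Insert $\nu=\sum_{a=1}^dc_a\nu_a$ into \eqref{eq:generators}, with $c_a>0$ and $\nu_a$ positive and continuous. The coefficient of $c_1\cdots c_d$ is $\Gamma K$ for $K(u)=y\prod_a\nu_a(u_a)$. Such $K$ span a dense subspace, so the whole range of $\Gamma$ lies in $\mathcal{M}_{\bz}$.

For an injection $\iota$ with image $D$, let $F_\iota(u)$ be $F_D$ with $t_{\iota(a)}=u_a$ for all $a$. By \eqref{eq:diag}, these functions satisfy \eqref{eq:compatible} for almost every $u$. Let $\Omega_\varepsilon$ be the set of $u$ whose coordinates are at least $\varepsilon$ apart. Define $K(u)$ by Lemma \ref{lem:extend} on $\Omega_\varepsilon$ and as zero elsewhere. Then $K$ is measurable and square-integrable, and for $|D|=d$,
\[
(\Gamma K)_D=d!\,\one(t_D\in\Omega_\varepsilon)\,F_D .
\]
The indicator involves only the variables in $D$, in which no derivative is taken. As $\varepsilon\downarrow0$, the right-hand side therefore converges to $d!\,F_D$ in $\mathcal{H}_D$. Hence $F^{(d)}\in\mathcal{M}_{\bz}$.
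\end{proof}

Call a law $Q'$ of $V$ in the model \emph{admissible} if $\log\nu$ is bounded, the law of $\bz$ has a bounded density with respect to its law under $Q$, and $C$ has a uniformly bounded $\kappa^{\otimes m}$-density given $(\nu,\bz)$. These laws form a convex set. Under \ref{A1} and \ref{A3}, $Q$ is admissible, and the $\mu^{\otimes m}$-density $p(\cdot\mid\bz)$ of $O$ lies between positive constants. The lower bound uses the mass of $\kappa$ at $\tau$ for the patients who fail. Thus the observed law $P'$ under $(\gamma_0,Q')$ has a bounded density with respect to $P$. Call $\varphi\in L^2(P)$ \emph{unbiased} if $\int\varphi\,dP'=0$ for all admissible $Q'$.

\begin{theorem}\label{thm:complete}
Under \ref{A1} and \ref{A3}, the unbiased functions are exactly the elements of $\Enp$ in the nonparametric model and of $\Eref$ in the reference model.
\end{theorem}

\begin{proof}
Elements of $\mathcal{E}$ are unbiased by Lemma \ref{lem:moments} and the boundedness of $dP'/dP$. It remains to show that an unbiased $\varphi$ orthogonal to $\mathcal{E}$ vanishes.

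Take countable dense sets of nonrandom effects and of bounded censoring densities, and reweight the law of $\bz$ arbitrarily. Unbiasedness then shows that $\varphi(\cdot,\bz)$ is orthogonal to $\mathcal{M}_{\bz}$ in $L^2(\mu^{\otimes m})$ for almost every $\bz$. Similarly, multiply countably many box weights by arbitrary bounded functions of $\bz$. Orthogonality to $\mathcal{E}$ then shows that $f=\varphi(\cdot,\bz)p(\cdot\mid\bz)$ annihilates all exchange functions for almost every $\bz$. Lemma \ref{lem:span} gives $f\in\mathcal{M}_{\bz}$, so $\int\varphi^2p\,d\mu^{\otimes m}=0$.
\end{proof}

For the lower bound we use the paths
\begin{equation}\label{eq:paths}
\eta\mapsto\big(\gamma_0+\eta h,\ (1-\eta c)Q+\eta cQ'\big),\qquad\eta\downarrow0,
\end{equation}
with arbitrary $h$, $c\geq0$ and admissible $Q'$.

\begin{theorem}\label{thm:bound}
Under \ref{A1}--\ref{A3}, in either model, the efficient influence function for $\gamma$ relative to the paths \eqref{eq:paths} is $\mathcal{I}^{-1}S^*$. The limit law of every estimator that is regular along these paths is a convolution of $\mathcal{N}(0,\mathcal{I}^{-1})$ with another law.
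\end{theorem}

\begin{proof}
Let $p_\gamma$ and $p'_\gamma$ be the densities of $(O,\bz)$ under $(\gamma,Q)$ and $(\gamma,Q')$. Differentiability in quadratic mean is preserved under marginalisation \cite[Section 25.5]{vdV}, so $p_\gamma$ has score $\bar S=\E[S\mid O,\bz]$. The factor $\prod_iw_i(\gamma,X_i)^{\delta_i}$ cancels from $\rho_\gamma=p'_\gamma/p_\gamma$. This ratio is therefore uniformly bounded and continuous in $\gamma$. The density along \eqref{eq:paths} is $p_{\gamma_0+\eta h}\{1+\eta c(\rho_{\gamma_0+\eta h}-1)\}$, so the path is differentiable in quadratic mean with score
\begin{equation}\label{eq:score}
h^T\bar S+c(\rho_{\gamma_0}-1).
\end{equation}
These scores form a convex cone.

By Theorem \ref{thm:complete}, the orthogonal complement of the functions $\rho_{\gamma_0}-1$ among the mean-zero functions is $\mathcal{E}$. Hence $S^*=\Pi\bar S$ lies in the closed span of the scores. The inner product of $\mathcal{I}^{-1}S^*$ with \eqref{eq:score} is $h$, so it is the efficient influence function. The convolution theorem \cite[Theorem 25.20]{vdV} states that, for a convex cone of scores, every regular limit law has the centred normal law with the covariance of this function as a convolution factor.
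\end{proof}

\begin{theorem}\label{thm:est}
Under \ref{A1} and \ref{A2}, in either model, the estimator \eqref{eq:est} satisfies
\[
\sqrt n(\hat\gamma-\gamma_0)=\sqrt n\,\PP_n\mathcal{I}^{-1}S^*+o_P(1),\qquad \hat{\mathcal{I}}\overset{\PP}{\to}\mathcal{I}.
\]
If \ref{A3} also holds, it is regular along \eqref{eq:paths} and attains the bound of Theorem \ref{thm:bound}.
\end{theorem}

\begin{proof}
The $e_k$ and their first two derivatives are bounded uniformly in $k$.

\underline{\textit{Preliminary estimator:}}
Let $\Psi(\gamma)=(\E[e_k(\gamma)])_k$ and $\Psi_n(\gamma)=(\PP_ne_k(\gamma))_k$, with the weighted $\ell^2$ norm of \eqref{eq:prelim}. Lemma \ref{lem:moments} and compactness give $\|\Psi(\gamma)\|\geq c|\gamma-\gamma_0|$ for some $c>0$. The uniform law of large numbers in each coordinate, with dominated convergence, gives $\sup_\gamma\|\nabla\Psi_n-\nabla\Psi\|=o_P(1)$. Therefore
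\[
(c-o_P(1))\,|\tilde\gamma-\gamma_0|\leq\|\Psi_n(\tilde\gamma)\|+\|\Psi_n(\gamma_0)\|\leq2\|\Psi_n(\gamma_0)\|=O_P(n^{-1/2}).
\]

\underline{\textit{Population weights:}}
Let $\Sigma=\E[\be\be^T]$, $G=\E[\be S^T]=-\E[\nabla\be]$ and $W=(\Sigma+J^{-1}\mathrm{Id})^{-1}G$. With $|\cdot|$ denoting the Frobenius norm, $W$ minimises
\[
\E|W^T\be-S^*|^2+J^{-1}|W|^2 .
\]
The minimum tends to zero, since $S^*$ can be approximated by fixed finite combinations of the $e_k$. Hence $W^T\be\to S^*$ in $L^2$, $|W|=o(J^{1/2})$ and $W^TG\to\mathcal{I}$.

\underline{\textit{Estimated weights:}}
Chebyshev's inequality and the bound on the derivatives give $|\hat\Sigma-\Sigma|=O_P(Jn^{-1/2})$. They also show that $|\hat G-G|$ and $|\PP_n\be(\gamma_0)|$ are $O_P(J^{1/2}n^{-1/2})$, while $|G|=O(J^{1/2})$. The inverse in $\hat W$ has operator norm at most $J$, so
\[
\hat W-W=(\hat\Sigma+J^{-1}\mathrm{Id})^{-1}\big\{\hat G-G-(\hat\Sigma-\Sigma)W\big\}=O_P(J^{5/2}n^{-1/2}).
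\]
As $J^3n^{-1/2}\to0$, it follows that $\hat{\mathcal{I}}\to\mathcal{I}$ in probability and
\[
\sqrt n\,\hat W^T\PP_n\be(\gamma_0)=\sqrt n\,\PP_nW^T\be(\gamma_0)+o_P(1)=\sqrt n\,\PP_nS^*+o_P(1).
\]

\underline{\textit{Conclusion:}}
Taylor's formula gives $\PP_n\be(\gamma_0)=\PP_n\be(\tilde\gamma)+\hat G(\tilde\gamma-\gamma_0)+O_P(J^{1/2}/n)$. Substitution into \eqref{eq:est} proves the expansion. Regularity follows from Le Cam's third lemma, since the influence function has inner product $h$ with \eqref{eq:score}.
\end{proof}

\section{Comparison with the stratified log-rank test}

\begin{theorem}\label{thm:compare}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\arabic*)]
\item If $m=2$, then $\Inp=\Icox$. If $m\geq3$, then $\Inp>\Icox$.
\item If the reference model holds, then $\Iref\geq\Inp$. If \ref{A3} also holds, then for each $v\neq0$ the number $v^T(\Iref-\Inp)v$ has a positive lower bound that depends only on $v$ and the true law, and not on the parametric family.
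\end{enumerate}
\end{theorem}

\begin{proof}
Cox's score can be written as
\[
U=\sum_{i<j}\int_0^\tau\frac{z_i-z_j}{r_i+r_j+\sum_{l\neq i,j}r_lY_l}\,\big(r_jY_j\,dN_i-r_iY_i\,dN_j\big),
\]
so its components lie in $\Enp$. Also $S_\beta=U+\Xi$ with $\Xi=\int_0^\tau\bar z\,dM_\bullet$. For predictable square-integrable integrands, the predictable covariation gives
\begin{equation}\label{eq:orth}
\sum_i\int h_i\,dM_i\ \perp\ \int a\,dM_\bullet\qquad\text{whenever }\sum_ih_ir_iY_i=0 .
\end{equation}
In particular $U\perp\Xi$, and thus
\begin{equation}\label{eq:excess}
v^T(\Inp-\Icox)v=\E\big[(\Pnp v^T\Xi)^2\big].
\end{equation}

\underline{\textit{Pairs:}}
If $m=2$, the weight in \eqref{eq:one} is predictable. By \eqref{eq:orth}, $\Xi\perp\Enp$, so \eqref{eq:excess} vanishes.

\underline{\textit{Larger strata:}}
Let $m\geq3$ and $v\neq0$. Let $\zeta$ be the $r$-weighted mean of all $v^Tz_l$, and $\zeta_{-i}$ the same mean without patient $i$. By \ref{A2}, there are $i,j$ for which the event $\Omega=\{v^Tz_i>\zeta>v^Tz_j\}$ has positive probability. On this event $\zeta_{-i}<\zeta<\zeta_{-j}$. Choose $l\neq i,j$ and consider the exchange function
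\[
e=\one_\Omega\,\{N_l(2\varepsilon)-N_l(\varepsilon)\}\int_0^\varepsilon\big(r_jY_j\,dN_i-r_iY_i\,dN_j\big).
\]
It is determined at time $2\varepsilon$. In $\E[e\,v^T\Xi]$ we may therefore replace $v^T\Xi$ by its value at that time, which is the sum of $v^T\bar z$ over the failures up to $2\varepsilon$, plus $O(\varepsilon)$.

If $e\neq0$, at least two patients fail by time $2\varepsilon$. The probability that there is also a third failure, or that $\min_kC_k\leq2\varepsilon$, is $o(\varepsilon^2)$. In the remaining cases, either $i$ and then $l$ fail, giving $e=r_j$, or $j$ and then $l$ fail, giving $e=-r_i$. Given $V$, these cases have probabilities asymptotic to $\varepsilon^2\nu(0)^2r_ir_l$ and $\varepsilon^2\nu(0)^2r_jr_l$. The corresponding sums of $v^T\bar z$ are $\zeta+\zeta_{-i}$ and $\zeta+\zeta_{-j}$. By dominated convergence,
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\,\E[e\,v^T\Xi]=\E\big[\one_\Omega\,\nu(0)^2r_ir_jr_l\,(\zeta_{-i}-\zeta_{-j})\big]<0 .
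\]
Hence \eqref{eq:excess} is positive, which proves (1).

\underline{\textit{Reference curve:}}
Let $\varphi=\Pnp v^TS_\beta$ and $\psi_h=v^TS_\beta-h^TS_\theta-\varphi$. By \eqref{eq:cov1}, $S_\theta\perp\Enp$, so $\psi_h\perp\Enp$. Since $\Enp\subset\Eref$,
\begin{equation}\label{eq:refgain}
v^T\Iref v=\min_h\E\big[\{\Pref(v^TS_\beta-h^TS_\theta)\}^2\big]=v^T\Inp v+\min_h\E\big[(\Pref\psi_h)^2\big].
\end{equation}
This proves the weak inequality.

Now assume \ref{A3} and $v\neq0$. Choose $i,j$ such that $\Delta=v^T(z_i-z_j)$ is positive with positive probability. Let $\Omega_1$ be the event that $\Delta>0$ and all patients other than $i,j$ are censored before $\tau/2$. Let $\Omega_2=\Omega_1\cap\{X_i\wedge X_j>\tau/2\}$.

We first show that $\varphi=v^TU$ on $\Omega_2$. Let $\mathcal{L}\subset\Enp$ be the closure of the one-time functions for the pair $(i,j)$ whose weights contain the factor $\one_{\Omega_1}\one(t>\tau/2)$. These weights are predictable, so $\Xi\perp\mathcal{L}$ by \eqref{eq:orth}. One-time functions for all other pairs vanish on $\Omega_2$. Hence multiplication by $\one_{\Omega_2}$ maps $\Enp$ into $\mathcal{L}$. The function $\varphi-v^TU=\Pnp v^T\Xi$ is orthogonal to $\mathcal{L}$, and thus to its own product with $\one_{\Omega_2}$. So it vanishes on $\Omega_2$. With $\pi_i=r_i/(r_i+r_j)$ and $\pi_j=1-\pi_i$, it follows that on $\Omega_2$
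\[
\varphi=\begin{cases}\Delta\pi_j&\text{if $i$ fails while $j$ is at risk},\\-\Delta\pi_i&\text{if $j$ fails while $i$ is at risk},\\0&\text{otherwise.}\end{cases}
\]

By \ref{A3}, $\omega(s,t)=\E[\one_{\Omega_1}\nu r_ir_jY_i(s)Y_j(t)]$ is bounded away from zero. Let $e=e^+-e^-$ be the two-time function with weight $\one_{\Omega_1}\one(s,t>\tau/2)/\omega(s,t)$, where $e^+$ and $e^-$ are the two nonnegative terms of \eqref{eq:two}. Both vanish outside $\Omega_2$, and they have the same conditional mean given $V$. By \eqref{eq:cov2},
\[
\E[eS_\theta]=\iint_{(\tau/2,\tau)^2}\{b(s)-b(t)\}\,ds\,dt=0,\qquad \E[e\,v^TS_\beta]=\E[\Delta e^+].
\]
Consequently, for every $h$,
\[
\E[e\psi_h]=\E\big[e^+(\Delta\pi_j-\varphi)\big]+\E\big[e^-(\Delta\pi_i+\varphi)\big]\eqqcolon c_0 .
\]
Both integrands are nonnegative. The first is positive on the part of $\Omega_2$ where $j$ fails and then $i$ fails, which has positive probability. Thus the last term of \eqref{eq:refgain} is at least $c_0^2/\E[e^2]>0$. Neither $c_0$ nor $e$ depends on the family.
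\end{proof}

\begin{corollary}\label{cor:test}
Under \ref{A1} and \ref{A2}, the test \eqref{eq:test} has asymptotic level $\alpha$. Let the group indicator be the only covariate, and consider $\beta=-h/\sqrt n$ with $Q$ and $\theta_0$ fixed. The limiting power is then $\Phi(h\sqrt I-\Phi^{-1}(1-\alpha))$, where $I$ is $\Inp$ or $\Iref$ at $\beta_0=0$, according to the model used. For the one-sided stratified log-rank test, the same formula holds with $I=\Icox$.
\end{corollary}

\begin{proof}
The level follows from Theorem \ref{thm:est}. The influence function of $\hat\beta$ has variance $1/I$ and covariance $1$ with $S_\beta$. The same is true of $U/\Icox$ with $I=\Icox$. Le Cam's third lemma gives the powers.
\end{proof}

\begin{corollary}\label{cor:equal}
Assume the reference model, \ref{A1} and \ref{A2}. Let $p=1$ and $\beta_0=0$, and let $C_1,\dots,C_m$ be exchangeable given $(\nu,\bz)$. Then $\Iref$ has the same value as if the reference shape were known. If $s^2$ is the sample variance of $z_1,\dots,z_m$ with divisor $m-1$, then
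\[
\E\Big[s^2\int_0^\tau\Big(1-\frac1{Y_\bullet}\Big)dN_\bullet\Big]=\Icox\leq\Inp\leq\Iref\leq\E\Big[s^2\Big(1-\frac1m\Big)N_\bullet(\tau)\Big].
\]
\end{corollary}

\begin{proof}
Differentiating $\E[e\mid V]=0$ with respect to $\log\nu$ gives $\E[eM_\bullet(\tau)\mid V]=0$. Hence $\Pref S_\beta=\Pref S'$ with $S'=\sum_i(z_i-\bar z(0))M_i(\tau)$.

Permuting the pairs $(T_i,C_i)$ while fixing $(\nu,\bz)$ preserves the law and the space $\Eref$, so it commutes with $\Pref$. The score $S_\theta$ is invariant under these permutations, whereas $S'$ averages to zero. Their projections are therefore orthogonal, and $\Iref=\E[(\Pref S')^2]$. This is the value for a known shape. It is at most $\E[S'^2]=\E\sum_i(z_i-\bar z(0))^2\delta_i$, which equals the stated upper bound by exchangeability.

Given $(\nu,\bz)$ and $Y_\bullet(t)=k\geq1$, the risk set is a uniformly chosen subset of size $k$. Thus $\sum_iY_i(t)(z_i-\bar z(t))^2$ has conditional mean $(k-1)s^2$. This gives $\Icox=\E[s^2\int(Y_\bullet-1)^+\nu\,dt]$, which is the stated expression. The middle inequalities are part of Theorem \ref{thm:compare}.
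\end{proof}

Finally, call a stratum \emph{responsive} if, given $(\nu,\bz)$, its failure intensities are $\nu w_iY_i$ and its censoring intensities on $[0,\tau)$ are arbitrary bounded predictable functions of its observed history. Patients still at risk at $\tau$ are censored then. We retain the admissibility conditions on $\nu$ and $\bz$.

\begin{theorem}\label{thm:responsive}
Assume \ref{A1}--\ref{A3} for the true law. Enlarge either model so that the contaminating component in \eqref{eq:paths} may also include responsive strata. Then the efficient influence function for $\beta$ is $\Icox^{-1}U$ for every $m\geq2$, whether or not the reference shape is known.
\end{theorem}

\begin{proof}
Responsive strata have bounded densities, so the scores are again of the form \eqref{eq:score}. The function $U$ remains unbiased, because it is a martingale integral with a predictable integrand. We show that every $\varphi$ that is unbiased in the enlarged model is orthogonal to $\Xi$ and $S_\theta$. The projections of $S_\beta$ and $S_\theta$ onto the unbiased functions are then $U$ and $0$, and the claim follows as in Theorem \ref{thm:bound}.

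For $a\in\{1,2\}$, let $P_a$ be the observed law with $\nu=a$, censoring intensities $Y_i$ and the true law of $\bz$. The laws $P_1$, $P_2$ and $P$ have bounded densities with respect to one another. Reweighting $\bz$ gives $\E_a[\varphi\mid\bz]=0$. By the martingale representation theorem for counting processes (see \cite[Chapter II]{ABGK}), under $P_a$ the function $\varphi$ is a sum of square-integrable predictable integrals with respect to the failure and censoring martingales of the observed history.

Perturb the censoring intensities to $(1+\eta k_i)Y_i$, with $k_i$ bounded and predictable, and differentiate the zero mean of $\varphi$ at $\eta=0$. This shows that the censoring integrands vanish. Thus $\varphi=\varphi_a(\tau)$, where
\[
\varphi_a(t)=\sum_i\int_0^th_{a,i}\,(dN_i-ar_iY_i\,ds).
\]
The right-continuous process $R=\varphi_1-\varphi_2$ jumps only at failures, is constant once nobody is at risk, and satisfies $R(\tau)=0$.

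Let $\sigma_k$ be the $k$-th smallest of the $X_i$, with $\sigma_0=0$. Clearly $R=0$ on $[\sigma_m,\tau]$. Suppose that $R=0$ on $[\sigma_{k+1},\tau]$. If $\sigma_{k+1}<\tau$ is a censoring time, then $R(\sigma_{k+1}-)=0$. So the integral of $|R(t-)|$ over $(\sigma_k,\sigma_{k+1}]$ against the process counting censorings before $\tau$ is zero. Taking compensators gives
\[
\E_1\int_{\sigma_k}^{\sigma_{k+1}}|R(t)|\,Y_\bullet(t)\,dt=0,
\]
and hence $R=0$ on $[\sigma_k,\tau]$. By backward induction, $R$ vanishes identically.

Its jumps now give $h_{1,i}=h_{2,i}\eqqcolon h_i$ almost everywhere on $\{Y_i=1\}$, and its drift gives $\sum_ih_ir_iY_i=0$. Therefore $\varphi=\sum_i\int h_i\,dN_i=\sum_i\int h_i\,dM_i$ under the true law as well. By \eqref{eq:orth}, $\varphi$ is orthogonal to $\Xi$ and $S_\theta$.
\end{proof}

\end{document}
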